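# SIMULATION OPTIMIZATION BY REUSING PAST REPLICATIONS: THE CRITICAL WINDOW FOR CONVEX PROBLEMS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simulation replications are expensive, so stochastic gradient descent may reuse those of the last $K$ iterations through likelihood ratios. The resulting dependence is known to be asymptotically harmless when $K$ is fixed. We determine how fast $K$ may grow if the guarantee is to hold in every dimension. We consider a constant step size $\alpha$, a fixed batch size, and problems with bounded domain, outputs and scores. Each reweighted sample gradient is $\Lambda$-Lipschitz, and the objective is $\mu$-strongly convex with $0\le\mu<\Lambda$. The critical value of $\alpha K/\ln K$ is then exactly $2(\Lambda+\mu)/\Lambda^2$. Below it, the gradient error and the long-run optimality gap vanish as $K\to\infty$, uniformly in the dimension. Above it, for every small $\alpha$, we construct a problem of dimension polynomial in $K$ on which the algorithm spends a positive expected fraction of its time at nearly the worst feasible solutions.

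## 1 INTRODUCTION

Many stochastic systems can be evaluated only by simulation. Choosing their design leads to the problem

$$\min_{\theta\in\Theta}H(\theta)=\mathbb E_{\xi\sim f(\cdot;\theta)}[h(\xi)],\tag{1}$$

where the density $f$ is known and each evaluation of $h$ costs one replication. A likelihood ratio turns a replication run at one solution into a gradient estimate at any other (Rubinstein and Shapiro 1990; see also Feng and Staum 2017). Stochastic gradient descent with reuse (RSGD) averages these estimates over the last $K$ iterations.

The current solution was computed from the replications being reused, so this average is biased (Eckman and Feng 2018). Liu and Zhou (2020) proved that, for fixed $K$ and diminishing step sizes, RSGD nevertheless has the same limit ordinary differential equation as vanilla stochastic gradient descent (VSGD). Their conditional variance bound and their experiments favor long windows and large steps. This raises the question of how far their convergence guarantee extends in that direction.

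Later work gives partial answers. Lin et al. (2025) treat natural policy gradient with a fixed window. Zheng et al. (2026) bound the bias in terms of the step sizes accumulated since the reused samples were drawn. For a full window and a constant step size $\alpha$, such a bound vanishes only if $\alpha K\to0$. Montenegro et al. (2025) allow arbitrary windows for a corrected estimator, but they cover the parameter space, which brings in its dimension.

In this paper, we find the exact limit of dimension-free guarantees for convex problems with a constant step size and a fixed batch size. Suppose that the domain, outputs and scores are bounded, that each reweighted sample gradient is $\Lambda$-Lipschitz, and that $H$ is $\mu$-strongly convex with $0\le\mu<\Lambda$. Let $K\to\infty$ with $\alpha K/\ln K\to c$, and put

$$c^*=\frac{2(\Lambda+\mu)}{\Lambda^2}.$$

If $c<c^*$, the total mean squared error of the gradient estimator is at most $K^{c/c^*-1+o(1)}$ in every dimension. If $c>c^*$, there are problems on which RSGD nearly *maximizes* $H$ during an expected long-run fraction of almost $1-\sqrt{c^*/c}$ of its iterations, or more. VSGD with the same step size has long-run optimality gap $O(\alpha)$ on these problems. Their likelihood ratios can be kept arbitrarily close to one, so the failure comes from dependence and not from degenerate weights.

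The constant reflects the motion of the window. The perturbation caused by one replication can be amplified at rate $\Lambda$ by older replications. Younger replications have had less influence on the iterate, and we show that on average they contract the perturbation at rate $\mu$, as fresh samples would. Once a fraction $s$ of the window has been renewed, the net rate is $\Lambda-(\Lambda+\mu)s$. The integral of its positive part is $1/c^*$.

Related questions arise in learning theory. Our upper bound builds on the replace-one argument of Bousquet and Elisseeff (2002). Treating every sample gradient as expansive, as in the nonconvex analysis of Hardt et al. (2016), leads to the factor $e^{\Lambda\alpha K}/K$. That approach stops at $c=1/\Lambda$, which is at most half of $c^*$. Lei and Ying (2020) allow nonconvex sample losses but require a convex empirical objective, whereas we assume convexity only of $H$. Our example borrows two devices from lower bounds for nonsmooth convex learning on a fixed sample. These are nearly orthogonal directions that fit particular samples (Feldman 2016) and storage of the sample in the iterate (Schliserman et al. 2024; Vansover-Hager et al. 2025). Here the gradients must be Lipschitz, and the stored sample changes at every step.

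## 2 PROBLEM AND ALGORITHM

Let $\Theta\subseteq\mathbb R^{d_\theta}$ and $\Xi\subseteq\mathbb R^{d_\xi}$ be the solution space and the sample space. A replication $\xi$ drawn at $\theta'$ gives the reweighted gradient

$$g(\theta;\xi,\theta')=\frac{f(\xi;\theta)}{f(\xi;\theta')}\,h(\xi)\nabla_\theta\ln f(\xi;\theta)=\frac{h(\xi)\nabla_\theta f(\xi;\theta)}{f(\xi;\theta')}.$$

Its mean is $\nabla H(\theta)$ for every fixed $\theta$. At iteration $n$, RSGD draws $\xi_n^1,\dots,\xi_n^B$ independently from $f(\cdot;\theta_n)$ and sets

$$\widehat{\nabla H}(\theta_n)=\frac1{KB}\sum_{m=n-K+1}^{n}\sum_{i=1}^Bg(\theta_n;\xi_m^i,\theta_m),\qquad
\theta_{n+1}=\mathrm{Proj}_\Theta\big(\theta_n-\alpha\widehat{\nabla H}(\theta_n)\big).\tag{2}$$

We apply (2) for $n\ge K$. The iterates $\theta_0,\dots,\theta_K\in\Theta$ may come from any rule that does not look at future replications. VSGD is the case $K=1$.

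We write $\tau=\alpha K$ for the length of the window on the time scale of the differential equation. Performance is measured by the long-run optimality gap

$$\mathrm{Gap}=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E\big[H(\theta_n)-\min_\Theta H\big].$$

## 3 CONVERGENCE ANALYSIS

We first bound the gradient error in every dimension. We then state the lower bound, which shows that the resulting range of windows is the best possible for convex problems.

### 3.1 Vanishing Error Below the Threshold

**Assumption 1.** The following hold with constants $A,\Lambda>0$ and $\mu\in[-\Lambda,\Lambda]$.

- Regularity: $\Xi$ and $\Theta$ are compact, $\Theta$ is convex, $h$ is continuous, $f$ is bounded away from zero, and $\nabla_\theta f$ is Lipschitz in $\theta$ uniformly in $\xi$.
- Boundedness: the diameter of $\Theta$, $|h|$ and $\|\nabla_\theta\ln f\|$ are at most $A$.
- Smoothness: $g(\cdot;\xi,\theta')$ is $\Lambda$-Lipschitz for all $\xi$ and $\theta'$.
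- Curvature: $\langle\nabla H(\theta)-\nabla H(\theta'),\theta-\theta'\rangle\ge\mu\|\theta-\theta'\|^2$ on $\Theta$.

The first item lists the conditions that Liu and Zhou (2020) place on the problem. The others specify the constants that stay fixed as the dimension varies. For $\mu=-\Lambda$ the last item is automatic, and for $\mu=0$ it says that $H$ is convex. Define

$$\kappa=\int_0^1\big(\Lambda-(\Lambda+\mu)s\big)_+ds=
\begin{cases}1/c^*,&\mu\ge0,\\(\Lambda-\mu)/2,&\mu<0.\end{cases}$$

**Theorem 1** Under Assumption 1, there is a constant $C$, depending only on $A$ and $\Lambda$, such that for all $\alpha,K,B$ and all $n\ge2K$,

$$\mathbb E\big\|\widehat{\nabla H}(\theta_n)-\nabla H(\theta_n)\big\|^2\le\frac CK\exp\big(\kappa\tau+C\sqrt\tau\big).\tag{3}$$

*Proof.* In this subsection and in Appendix A.1, $C$ denotes constants depending only on $A$ and $\Lambda$. All likelihood ratios are at most $e^{A^2}$. Hence $\|g\|\le C$, and $g$ is $C$-Lipschitz in $\theta'$.

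We couple the sampling distributions by shared acceptance–rejection, as in Kleinberg and Tardos (2002). Fix $\theta^\circ\in\Theta$. Generate each replication from its own stream of uniform variables and proposals from $f(\cdot;\theta^\circ)$, with envelope constant $e^{A^2}$. If one stream is used at both $\theta'$ and $\theta''$, the outputs differ only if the first proposal accepted by either is rejected by the other. This has probability

$$\frac{\int|f(\xi;\theta')-f(\xi;\theta'')|\,d\xi}{\int\max\{f(\xi;\theta'),f(\xi;\theta'')\}\,d\xi}\le A\|\theta'-\theta''\|.$$

Let $U_m$ collect the streams of iteration $m$, so that the $U_m$ are i.i.d. Let $\hat g(\theta;\theta',U)$ be the average of $g(\theta;\xi,\theta')$ over the batch that $U$ generates at $\theta'$. Then

$$\mathbb E\,\hat g(\theta;\theta',U)=\nabla H(\theta),\qquad
\mathbb E\sup_\theta\|\hat g(\theta;\theta',U)-\hat g(\theta;\theta'',U)\|\le C\|\theta'-\theta''\|.\tag{4}$$

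**Definition 1** (Influence) Two runs *split at $i$* if they share $\theta_m$ for $m\le i$, share $U_m$ for $m\ne i$, and follow (2) from iteration $i$ on. Let $u_a$ be the supremum of $(\mathbb E\|\theta_{i+a}-\theta'_{i+a}\|^2)^{1/2}$ over all values of the shared past and of $U_i,U_i'$. The expectation is over $(U_m)_{m>i}$.

**Lemma 1.** For $0\le a<K$, we have $u_a\le(C/K)\exp(\kappa\tau+C\sqrt\tau)$.

This is the main step, and it is proved in Appendix A.1. Put $e_m(\theta)=\hat g(\theta;\theta_m,U_m)-\nabla H(\theta)$. These functions are bounded by $C$ and are $2\Lambda$-Lipschitz.

For $i<j$ in the window at iteration $n$, let $\tilde\theta_n$ be the iterate obtained when $U_j$ is replaced by an independent copy. Since $U_j$ is independent of $(\theta_i,U_i,\theta_j,\tilde\theta_n)$, equation (4) gives $\mathbb E\langle e_i(\tilde\theta_n),e_j(\tilde\theta_n)\rangle=0$. Therefore

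$$|\mathbb E\langle e_i(\theta_n),e_j(\theta_n)\rangle|\le C\,\mathbb E\|\theta_n-\tilde\theta_n\|\le Cu_{n-j}.$$

Expanding the square bounds the left side of (3) by $C/K+C\max_{a<K}u_a$. Lemma 1 completes the proof. □

**Corollary 2** Under Assumption 1 with $\mu\ge0$,

$$\mathrm{Gap}\le C\alpha+CK^{-1/2}\exp\big(\tau/(2c^*)+C\sqrt\tau\big).$$

For VSGD, $\mathrm{Gap}\le C\alpha$.

*Proof.* Let $\theta^*$ be a minimizer. Since the projection is nonexpansive and $H$ is convex,

$$H(\theta_n)-H(\theta^*)\le\frac{\|\theta_n-\theta^*\|^2-\|\theta_{n+1}-\theta^*\|^2}{2\alpha}+C\alpha+\big\langle\nabla H(\theta_n)-\widehat{\nabla H}(\theta_n),\theta_n-\theta^*\big\rangle.$$

Average over $n$ and apply (3). For VSGD the last term has mean zero. □

### 3.2 Failure Above the Threshold

**Theorem 3** Fix $0\le\mu<\Lambda$, $A>0$, $B\ge1$, $c>c^*$ and $\varepsilon\in(0,1)$. There are $\alpha_0,\Delta,C_0>0$ with the following property. Whenever $\alpha\le\alpha_0$, $K\ge2$ and $\alpha K\ge c\ln K$, there is a problem satisfying Assumption 1 such that:

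- $d_\xi=1$, $d_\theta\le K^{C_0}$, and all likelihood ratios lie in $[1-\varepsilon,1+\varepsilon]$;
- $\max_\Theta H-\min_\Theta H\ge\Delta$;
- for every initialization, RSGD satisfies

$$\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb P\Big(H(\theta_n)\ge\max_\Theta H-\varepsilon\Delta\Big)\ge1-\sqrt{c^*/c}-\varepsilon.\tag{5}$$

The proof occupies Section 4. Together, the two bounds identify the threshold.

**Corollary 4** Fix $0\le\mu<\Lambda$, $A$ and $B$. Let $\mathcal E(\alpha,K)$ be the supremum of $\mathrm{Gap}$ over all problems, of any dimension, that satisfy Assumption 1. Suppose that $K\to\infty$ and $\alpha K/\ln K\to c\in[0,\infty)$. Then $\mathcal E(\alpha,K)\to0$ if $c<c^*$, and $\liminf\mathcal E(\alpha,K)>0$ if $c>c^*$.

*Proof.* The first claim follows from Corollary 2. For the second, apply Theorem 3 with a constant between $c^*$ and $c$ and with a small $\varepsilon$. □

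In terms of the step size, the critical window is $K\sim c^*\alpha^{-1}\ln(1/\alpha)$.

**Remark 1.** A large dimension is necessary. The Azuma–Hoeffding inequality, applied on a $1/K$-net of $\Theta$ and a $1/2$-net of the unit sphere, bounds the left side of (3) by $Cd_\theta\ln K/K$ for every $\alpha$ and $K\ge2$. Our example depends on $\alpha$ and $K$, so it is consistent with the fixed-$K$ theorem of Liu and Zhou (2020).

**Remark 2.** Without convexity, Theorem 1 shows that the gradient error vanishes for $c<1/\Lambda$. Theorem 3 and the proof of Corollary 2 show that it need not vanish for $c>2/\Lambda$. We do not determine the constant for that larger class.

## 4 A WORST-CASE EXAMPLE

This section proves Theorem 3. The solution has two parts, $\theta=(x,y)$. Each replication carries a random label and leaves a mark of size about $1/K$ in $x$. From these marks the problem forms many guesses of the set of labels in the window. It pushes $y$ slightly in a direction reserved for each guess.

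Along that direction, a replication has curvature near $-\Lambda$ if its label belongs to the guess, and near $\mu$ otherwise. A guess contains a negligible share of all labels, so $H$ remains convex.

### 4.1 Construction

**Parameters.** Put $a_0=\sqrt{2c/(\Lambda+\mu)}$. Choose $\mu<\mu_1<\Lambda_1<\Lambda$ so that

$$\Gamma:=\frac{a_0\Lambda_1-(\Lambda_1+\mu_1)a_0^2/(2c)-1}{a_0\Lambda}\ge1-\sqrt{c^*/c}-\frac\varepsilon2.\tag{6}$$

This is possible because $\Gamma=1-\sqrt{c^*/c}$ at $(\mu_1,\Lambda_1)=(\mu,\Lambda)$. We next choose a small $\eta\in(0,\varepsilon/3)$ with $(1+\eta)\Lambda_1<\Lambda$, then a small $R\in(0,1)$, and finally a small $\alpha_0$.

Here and in Appendices A.2–A.4, constants $C$ may depend on $\Lambda,\mu,\Lambda_1,\mu_1,c,B$, but not on $\eta,R,\alpha,K$. The symbol $o(1)$ refers to $\alpha\to0$ with $\eta$ and $R$ fixed, uniformly over admissible $K$. Both $K$ and $\tau$ tend to infinity in this limit. Set

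$$M=K^3,\qquad r=\frac R{KB},\qquad\beta=\frac1{\ln K}.$$

The labels are $\ell\in[M]=\{1,\dots,M\}$, and $x\in(\mathbb R^2)^M$ has one block per label. Let $\mathbf 1_\ell$ equal $(1,1)$ in block $\ell$ and zero elsewhere. Let $D$ be block diagonal with blocks $\mathrm{diag}(\mu_1,\Lambda_1)$.

**Reading the marks.** Define $\nu_1,\nu_2$ by $e^{-\alpha\nu_1}=1-\alpha\mu_1$ and $e^{-\alpha\nu_2}=1-\alpha\Lambda_1$. In units of $r$, the ideal mark of a replication of age $a$ is $z(a)\in\mathbb R^2$, where

$$z_k(a)=\begin{cases}0,&a\le0,\\1-e^{-\nu_ka},&0\le a\le\tau,\\(1-e^{-\nu_k\tau})e^{-\nu_k(a-\tau)},&a\ge\tau.\end{cases}$$

Many marks change at once. The next lemma reads them in a way that changes only slowly with time.

**Lemma 2.** There are smooth, strictly positive probability distributions $p(X)=(p_S(X))_{S\subseteq[M]}$, indexed by $X\in(\mathbb R^2)^M$, with the following properties.

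(i) Let primes denote derivatives along a unit vector $V$, and put

$$F_S(X,V)=1+((\ln p_S)')^2+|(\ln p_S)''|.$$

Then $\sum_Sp_SF_S\le C$. In particular, $p$ is $C$-Lipschitz in total variation. The derivatives of $\ln p_S$ of orders one to three are bounded by $K^C$.

(ii) Let $X(t)_\ell=w_\ell z(a_\ell+t)$, with $w_\ell\in[1/2,2]$ and $a_\ell\in\mathbb R$. For $t\in[0,1]$, the total variation distance between $p(X(t))$ and $p(X(0))$ is at most $t$. With probability at least $1-1/K$, a set drawn from $p(X(0))$ contains every label with $a_\ell\in[3,\tau+1]$ and only labels with $a_\ell\in[1,\tau+3]$.

A *guess* is a pair $s=(S,j)$ with $S\subseteq[M]$, $|S|\le2KB$ and $j\in[J]$, where $J$ is given by the next lemma. The lemma replaces $p(X)$ by polynomially many guesses.

**Lemma 3.** There are an integer $J\le K^C$, thresholds $b_s\in(0,1)$ and a constant $C_1\le C$ such that, for all $\|X\|,\|\tilde X\|\le K$, all unit vectors $V$ and all $I\subseteq[M]$,

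$$\sum_{s:\ b_s\le e\,p_S(X)}F_S(X,V)\le C_1J,\tag{7}$$

$$\frac1J\,\#\big\{s:S\supseteq I,\ b_s\le p_S(X)\wedge p_S(\tilde X)\big\}\ge0.9\sum_{S\supseteq I,\ |S|\le2KB}p_S(X)\wedge p_S(\tilde X)-0.1.\tag{8}$$

Lemmas 2 and 3 are proved in Appendices A.2 and A.3. Call $s$ *active* at $X$ if $b_s\le p_S(X)$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1]$ and equals one on $[0,\infty)$. Put $\zeta_s(X)=\zeta(\ln(p_S(X)/b_s))$, which equals one when $s$ is active.

**Directions.** Let $\delta=K^{-3\Lambda a_0-2}J^{-1/2}$ and $m_0=\lceil3/\delta^2\rceil$. Then $m_0\ge C_1J$ for small $\alpha$. Take a prime $q\in[KMm_0,2KMm_0]$.

Following Nisan and Wigderson (1994), assign to the guesses distinct polynomials of degree at most $M$ over $\mathbb F_q$. There are enough of them, since $q^{M+1}\ge2^MJ$. Let $v_s\in\mathbb R^{q^2}$ be the indicator of the graph of the polynomial of $s$, scaled to unit length. Then $0\le\langle v_s,v_{s'}\rangle\le M/q$ for $s\ne s'$. Bounding the row sums of the Gram matrix gives

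$$\sum_{s\in\mathcal G}\langle v_s,y\rangle^2\le(1+1/K)\|y\|^2\quad\text{whenever }|\mathcal G|\le m_0.\tag{9}$$

**The problem.** Let $\Theta=\{\|x\|\le K^{-1/4}\}\times\{\|y\|\le R\}$, with $y\in\mathbb R^{q^2}$. Its dimension is $2M+q^2\le K^C$. Define

$$\Psi(X,Y)=\frac1J\sum_s\zeta_s(X)\tanh\big(\sqrt J\langle v_s,Y\rangle\big),\qquad
Q_\ell(y)=\frac12\sum_{s:\ \ell\in S}\big(\langle v_s,y\rangle-\delta\big)_+^2,$$

$$\phi_\ell(x,y)=\frac12\langle x,Dx\rangle-R\langle x,D\mathbf 1_\ell\rangle+\frac{\mu_1}2\|y\|^2-(\Lambda_1+\mu_1)Q_\ell(y)-\beta r^2\Psi(x/r,y/r).$$

Let $\Xi\subset\mathbb R$ be a union of $2M$ disjoint closed intervals $\Xi_\ell^\pm$, each of length $1/(2M)$. On $\Xi_\ell^\pm$, set

$$h(\xi)=\pm A,\qquad f(\xi;\theta)=1\pm\phi_\ell(\theta)/A.$$

A replication $\xi\in\Xi_\ell^\pm$ drawn at $\theta'$ has *label* $\ell$ and *weight* $w=1/f(\xi;\theta')$. Direct calculation gives

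$$H=\frac1M\sum_\ell\phi_\ell,\qquad g(\theta;\xi,\theta')=w\nabla\phi_\ell(\theta).\tag{10}$$

Along any run, the labels are i.i.d. uniform. Each weight has conditional mean one given the earlier iterations.

### 4.2 Verification of Assumption 1

For small $\alpha$, we have $\|x/r\|\le K$ on $\Theta$. Only guesses with $b_s\le e\,p_S(X)$ contribute to $\Psi$ and its derivatives at $(X,Y)$. By (7), there are at most $C_1J$ of them. Along a unit direction $(V,W)$, the function $\Psi$ and its first two derivatives are bounded by

$$\frac CJ\sum_{s:\ b_s\le e\,p_S(X)}\big(F_S(X,V)+J\langle v_s,W\rangle^2\big)\le C,$$

where we used (7) and (9). Thus the last term of $\phi_\ell$ has value, gradient and Hessian $o(1)$.

If $\|y\|\le1$, fewer than $m_0$ guesses satisfy $\langle v_s,y\rangle>\delta$. Otherwise (9) would give $3\le m_0\delta^2\le2$. Hence the continuously differentiable, piecewise quadratic function $Q_\ell$ has Hessian eigenvalues in $[0,1+1/K]$. Each guess contains at most $2KB$ labels, so $M^{-1}\sum_\ell Q_\ell$ has Hessian norm at most $4KB/M=o(1)$.

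It follows that $\nabla\phi_\ell$ is $(\Lambda_1+o(1))$-Lipschitz, that $H$ is $(\mu_1-o(1))$-strongly convex, and that

$$H(x,y)=\frac{\mu_1}2\|y\|^2+o(1)\quad\text{uniformly on }\Theta.\tag{11}$$

Moreover, $|\phi_\ell|$ and $\|\nabla\phi_\ell\|$ are at most $CR+o(1)$. Choose $R$ so small that, for small $\alpha$, the density $f$ is positive, all weights lie in $[1-\eta,1+\eta]$, and the boundedness condition holds. By (10) and $(1+\eta)\Lambda_1<\Lambda$, Assumption 1 is satisfied. Since $\eta<\varepsilon/3$, the likelihood ratios lie in $[1-\varepsilon,1+\varepsilon]$.

Take $\Delta=\mu_1R^2/4$. By (11), $\max H-\min H\ge\Delta$, and $H\ge\max H-\varepsilon\Delta$ whenever $\|y\|=R$. It remains to count the iterations with $\|y_n\|=R$.

### 4.3 Behavior of RSGD

Write $X_n=x_n/r$ and $t_{s,n}=\langle v_s,y_n\rangle$. Let $\bar w_n$ be the average weight in the window at iteration $n$. Let $w_{s,n}$ be the total weight of the replications in that window with labels in $S$, divided by $KB$. The update of $y$ is

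$$\begin{aligned}y_{n+1}=\sigma_n\Big[(1-\alpha\bar w_n\mu_1)y_n&+\alpha(\Lambda_1+\mu_1)\sum_sw_{s,n}(t_{s,n}-\delta)_+v_s\\&+\frac{\alpha\bar w_n\beta r}{\sqrt J}\sum_s\zeta_s(X_n)\tanh'\!\big(\sqrt J\,t_{s,n}/r\big)v_s\Big].\end{aligned}$$

Here $\sigma_n\le1$ is the projection factor, and $\sigma_n<1$ implies $\|y_{n+1}\|=R$. The $y$-part of the gradient estimator has norm at most $(1+\eta)\Lambda_1R+o(1)\le\Lambda R$. Therefore

$$\sigma_n\ge e^{-\alpha\Lambda},\qquad e^{-3\alpha\Lambda}\le\sigma_n(1-\alpha\bar w_n\mu_1)\le1-\alpha\mu_1/2.\tag{12}$$

Both sums in the update have nonnegative entries, so the negative part of $y_n$ decays geometrically. After a deterministic number of iterations, $t_{s,n}\ge-\delta$ for all $s$. Taking the inner product with $v_s$ and dropping the nonnegative terms from other guesses gives

$$\begin{aligned}t_{s,n+1}\ge\sigma_n\Big[(1-\alpha\bar w_n\mu_1)t_{s,n}&+\alpha(\Lambda_1+\mu_1)w_{s,n}(t_{s,n}-\delta)_+\\&+\frac{\alpha\beta r}{2\sqrt J}\zeta_s(X_n)\tanh'\!\big(\sqrt J\,t_{s,n}/r\big)\Big].\end{aligned}\tag{13}$$

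Fix any sufficiently large $n_0$. Put $T=\lfloor1/(10\alpha)\rfloor$ and $L=\lceil a_0\ln K/\alpha\rceil$. Let $I$ be the set of labels drawn at the iterations $m$ with $n_0-K<m\le n_0-3/\alpha$.

**Lemma 4.** With probability at least $1-C\eta-o(1)$, there is a set $\mathcal G$ of guesses with $J/4\le|\mathcal G|\le C_1J$ such that every $s\in\mathcal G$ has $S\supseteq I$ and is active at $X_n$ for at least $T/(4C_1)$ values of $n\in[n_0,n_0+T)$.

The proof is in Appendix A.4. We work on this event and follow a guess $s\in\mathcal G$ through two phases.

**The initial push.** We claim that

$$t_{s,n_0+T}\ge\frac{\beta r}{C\sqrt J}=K^{-1-o(1)}J^{-1/2}.\tag{14}$$

If $t_{s,n}\ge r/\sqrt J$ for some $n\in[n_0,n_0+T)$, this follows from (12), (13) and $\alpha T\le1/10$. Otherwise $|\sqrt J\,t_{s,n}/r|\le1$ throughout that interval, and $\tanh'\ge1/3$ on $[-1,1]$. Summing (13) over the interval then gives

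$$t_{s,n_0+T}\ge-\delta+e^{-\Lambda}\,\frac T{4C_1}\cdot\frac{\alpha\beta r}{6\sqrt J}.$$

Since $\delta=o(\beta r/\sqrt J)$, this proves (14).

**Amplification.** Let $n=n_0+k$ with $T\le k<L$. By (12)–(14),

$$t_{s,n}\ge K^{-3\Lambda a_0-1-o(1)}J^{-1/2}=K^{1-o(1)}\delta.$$

Hence $(t_{s,n}-\delta)_+=(1-o(1))t_{s,n}$. All but at most $k+3/\alpha+1$ of the batches in the window have their labels in $I$. Thus $w_{s,n}\ge1-k/K-\eta-o(1)$, and (13) yields

$$\ln\frac{t_{s,n+1}}{t_{s,n}}\ge\ln\sigma_n+\alpha\Big(\Lambda_1-(\Lambda_1+\mu_1)\frac kK-C\eta-o(1)\Big).$$

Because $\tau\ge c\ln K$,

$$\alpha\sum_{k<L}\frac kK\le\frac{(\alpha L)^2}{2\tau}\le\Big(\frac{a_0^2}{2c}+o(1)\Big)\ln K.$$

Summing over $k$ and using (14) and the definition of $\Gamma$, we obtain

$$\ln\big(\sqrt J\,t_{s,n_0+L}\big)\ge\big(a_0\Lambda\Gamma-C\eta-o(1)\big)\ln K+\sum_{n=n_0}^{n_0+L-1}\ln\sigma_n.\tag{15}$$

**Counting projections.** By (9) and $|\mathcal G|\ge J/4$, some $s\in\mathcal G$ satisfies $\sqrt J\,t_{s,n_0+L}\le\sqrt8$. Let $Z$ be the number of $n\in(n_0,n_0+L]$ with $\|y_n\|=R$. By (12), the last sum in (15) is at least $-\alpha\Lambda Z$. Since $\alpha L=(a_0+o(1))\ln K$, we conclude that

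$$Z/L\ge\Gamma-C\eta-o(1)$$

on the event of Lemma 4. After enlarging $C$, the same bound holds for $\mathbb E[Z]/L$, for every sufficiently large $n_0$. Choose $\eta$ and $\alpha_0$ so that $C\eta+o(1)\le\varepsilon/2$. Dividing time into blocks of length $L$ and using (6) proves (5), and hence Theorem 3. □

## 5 CONCLUSION

For bounded, smooth problems with curvature $0\le\mu<\Lambda$, a fixed batch size and a small constant step size, dimension-free guarantees for RSGD extend to windows of length about $2(\Lambda+\mu)\Lambda^{-2}\alpha^{-1}\ln(1/\alpha)$, and no further. Beyond that length, dependence can repeatedly drive the iterates to nearly the worst solutions, even when the objective is strongly convex and the likelihood ratios are close to one. We have not determined the behavior at $c=c^*$, the constant for nonconvex objectives, or the smallest dimension in which the threshold is attained.

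## A APPENDICES

### A.1 Proof of Lemma 1

Put $\lambda_a=\Lambda-(\Lambda+\mu)a/K$ and $\gamma=C_2/\sqrt\tau$, where $C_2\ge1$ is chosen below. Define

$$\bar u_a=\frac{(1+\tau)^{3/2}}K\exp\Big(\alpha\sum_{b<a}\big((\lambda_b)_++\gamma\big)\Big).$$

Note that $(1+\tau)^{3/2}\le e^{3\sqrt\tau}$ and $\bar u_0\ge\max\{1/K,\sqrt\tau/K,\alpha\sqrt\tau\}$. If $\alpha\sqrt\tau>1$, then $u_a\le A\le A\bar u_0$ and the lemma holds.

Assume therefore that $\alpha\sqrt\tau\le1$, which implies $\alpha\le1$. Since $\lambda_b$ is nonincreasing, $\alpha\sum_{b<K}(\lambda_b)_+\le\kappa\tau+\Lambda$. It thus suffices to prove $u_a\le\bar u_a$, which we do by induction from $u_0=0$.

Suppose that $u_b\le\bar u_b$ for all $b\le a$, where $a<K$. Take two runs that split at $i$, and let $n=i+a$. Write

$$d_n=\theta_n-\theta_n',\qquad G_m=\hat g(\theta_n;\theta_m,U_m)-\hat g(\theta_n';\theta_m',U_m'),$$

where $U_m'=U_m$ for $m\ne i$. With sums taken over the window,

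$$\|d_{n+1}\|^2\le\|d_n\|^2-\frac{2\alpha}K\sum_m\langle d_n,G_m\rangle+\alpha^2\Big\|\frac1K\sum_mG_m\Big\|^2.\tag{16}$$

*Older batches and the split batch.* For the $K-1-a$ indices $m<i$, we have $\|G_m\|\le\Lambda\|d_n\|$. Also $\|G_i\|\le C$.

*Younger batches.* Fix $j\in(i,n]$, and put

$$E_j=\sup_\theta\|\hat g(\theta;\theta_j,U_j)-\hat g(\theta;\theta_j',U_j)\|.$$

Then $\|G_j\|\le\Lambda\|d_n\|+E_j$ and $E_j\le C$. By (4), $\mathbb E E_j\le Cu_{j-i}\le C\bar u_a$.

Replace $U_j$ in both runs by the same independent copy $\tilde U_j$, obtaining iterates $\tilde\theta_n$ and $\tilde\theta_n'$. Using the *original* $U_j$, define

$$\tilde d=\tilde\theta_n-\tilde\theta_n',\qquad\tilde G=\hat g(\tilde\theta_n;\theta_j,U_j)-\hat g(\tilde\theta_n';\theta_j',U_j).$$

The variable $U_j$ is independent of $(\theta_j,\theta_j',\tilde\theta_n,\tilde\theta_n')$, and $\tilde d$ has the same law as $d_n$. By (4) and the curvature condition,

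$$\mathbb E\langle\tilde d,\tilde G\rangle=\mathbb E\langle\tilde d,\nabla H(\tilde\theta_n)-\nabla H(\tilde\theta_n')\rangle\ge\mu\,\mathbb E\|d_n\|^2.$$

Let $W=\|\theta_n-\tilde\theta_n\|+\|\theta_n'-\tilde\theta_n'\|$. Each summand compares two runs that split at $j$. Hence, conditionally on $(U_m)_{m\le j}$ and $\tilde U_j$, the second moment of $W$ is at most $4u_{n-j}^2$. These conditioning variables determine $E_j$, so $\mathbb E[WE_j]\le Cu_{n-j}\bar u_a$. Moreover,

$$|\langle d_n,G_j\rangle-\langle\tilde d,\tilde G\rangle|\le W\|G_j\|+\Lambda W\|\tilde d\|\le W\big(\Lambda\|d_n\|+E_j+\Lambda\|\tilde d\|\big).$$

The Cauchy–Schwarz inequality now gives

$$\mathbb E\langle d_n,G_j\rangle\ge\mu\,\mathbb E\|d_n\|^2-C\bar u_a\bar u_{n-j}.$$

*The recursion.* Insert these bounds into (16). For its last term, use Jensen's inequality and $\mathbb E E_j^2\le C\bar u_a$. We obtain

$$\mathbb E\|d_{n+1}\|^2\le\big(1+2\alpha(\lambda_a)_+\big)\bar u_a^2+\frac{C\alpha\bar u_a}K\Big(1+\sum_{b<a}\bar u_b\Big)+C\alpha^2\big(\bar u_a^2+K^{-2}+\bar u_a\big).$$

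Since $\bar u_b\le e^{-\alpha\gamma(a-b)}\bar u_a$, we have

$$\frac1K\sum_{b<a}\bar u_b\le\frac{\bar u_a}{\gamma\tau}\le\frac{\bar u_a}{\sqrt\tau}.$$

Also $1/K\le\bar u_a$ and $\alpha\le1/\sqrt\tau$, and both $1/K$ and $\alpha$ are at most $\bar u_a/\sqrt\tau$. The last two terms of the recursion therefore total at most $C_3\alpha\bar u_a^2/\sqrt\tau$, with $C_3$ independent of $C_2$. Taking $C_2=\max\{1,C_3\}$ gives

$$u_{a+1}^2\le\big(1+2\alpha((\lambda_a)_++\gamma)\big)\bar u_a^2\le\bar u_{a+1}^2.\qquad\square$$

### A.2 Proof of Lemma 2

The ratio $\rho(a)=z_2(a)/z_1(a)$ recovers the age of a mark regardless of its weight. Indeed,

$$(\ln\rho)'(a)=\frac{\nu_2}{e^{\nu_2a}-1}-\frac{\nu_1}{e^{\nu_1a}-1}<0\quad(0<a<\tau),\qquad(\ln\rho)'(a)=\nu_1-\nu_2<0\quad(a>\tau).$$

So $\rho$ is a decreasing bijection from $(0,\infty)$ onto $(0,\nu_2/\nu_1)$. We have $(\nu_1,\nu_2)\to(\mu_1,\Lambda_1)$ and $\rho(\tau)\in[1,\nu_2/\nu_1]$. Hence, on $[1,3]\cup[\tau+1,\tau+3]$, we have $|\rho'|\ge1/C$, and the first three derivatives of $\rho$ are bounded by $C$. There is also a constant $z_*>0$ such that $z_1\ge z_*$ on $[1,\tau+3]$.

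Take smooth functions $\psi,\chi:\mathbb R\to[0,1]$ whose first three derivatives are bounded by $C$. Let $\psi$ equal one on $[2,\tau+1]$ and vanish outside $(1,\tau+2)$. Let $\chi$ vanish below $z_*/4$ and equal one above $z_*/2$. For $(X_1,X_2)\in\mathbb R^2$ and $u\in[0,1]$, set

$$\pi(X_1,X_2;u)=K^{-4}+(1-2K^{-4})\,\chi(X_1)\,\psi\big(\rho^{-1}(X_2/X_1)-u\big),$$

where the second term is zero wherever it is undefined. The function $a\mapsto\psi(a-u)$ varies only on $[1,3]\cup[\tau+1,\tau+3]$. Thus $\pi(\cdot;u)$ is smooth on $\mathbb R^2$, with its first three derivatives bounded by $C$. For $w\in[1/2,2]$ and every $a\in\mathbb R$,

$$\pi(wz(a);u)=K^{-4}+(1-2K^{-4})\psi(a-u).\tag{17}$$

Define $p(X)$ as follows. Draw one $u$ uniformly from $[0,1]$. Then include each label $\ell$ independently with probability $\pi(X_\ell;u)$, where $X_\ell\in\mathbb R^2$ now denotes block $\ell$.

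*Proof of (ii).* By (17), replacing $X(0)$ by $X(t)$ has the same effect as replacing $u$ by $u-t$. The laws of $u$ and $u-t$ are at total variation distance $t$. The statement about labels follows from (17) and a union bound, since $MK^{-4}=1/K$.

*Proof of (i).* A nonnegative function on $\mathbb R^2$ with Hessian norm at most $C$ has squared gradient norm at most $2C$ times its value. Applying this to $\pi$ and $1-\pi$ gives $\|\nabla\pi\|^2\le C\pi(1-\pi)$.

Fix $u$, so that the probability $P_S$ of $S$ is a product of $M$ factors. Let $A_\ell$ and $B_\ell$ be the first and second derivatives of factor $\ell$ along $V$, each divided by that factor. Under $P$, the $A_\ell$ are independent and centered, and

$$\mathbb E A_\ell^2+\mathbb E|B_\ell|\le C\|V_\ell\|^2.$$

We have $P'/P=\sum A_\ell$ and $P''/P=(\sum A_\ell)^2-\sum A_\ell^2+\sum B_\ell$. Hence

$$\sum_S(P_S')^2/P_S\le C,\qquad\sum_S|P_S''|\le C.$$

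Both bounds survive averaging over $u$, by the Cauchy–Schwarz and triangle inequalities respectively. They imply $\sum_Sp_SF_S\le C$ and $\sum_S|p_S'|\le C$.

Finally, every factor is at least $K^{-4}$. The derivatives of $p_S$ of order $k\le3$ are therefore bounded by $(CMK^4)^kp_S$, which gives the bounds for $\ln p_S$. □

### A.3 Proof of Lemma 3

By Lemma 2(i), $F_S\le K^C$. The same lemma gives nets of mesh $K^{-C}$, for the ball $\|X\|\le K$ and for the unit sphere, such that passing to nearest net points changes every $\ln p_S$ by at most $0.05$ and every $F_S$ by at most one.

For net points $X,\tilde X,V$ and sets $I\subseteq[M]$, consider the arrays $(t_S,f_S)_{|S|\le2KB}$ of the two forms

$$\big(3p_S(X),\ F_S(X,V)\big),\qquad\big(e^{-0.05}(p_S(X)\wedge p_S(\tilde X)),\ \mathbf 1\{S\supseteq I\}\big).$$

There are at most $\exp(K^C)$ such arrays. Each satisfies $\sum_St_S\le3$ and $0\le f_S\le K^C$.

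Draw the $b_s$ independently and uniformly from $(0,1)$. For one array, the sum $\sum_sf_S\mathbf 1\{b_s\le t_S\}$ has independent terms bounded by $K^C$. Its mean is $J\sum_Sf_S(t_S\wedge1)$, and its variance is at most $3JK^{2C}$. By Bernstein's inequality, it deviates from its mean by more than $J/10$ with probability at most $2\exp(-J/K^{C'})$, for another constant $C'$.

Take $J$ to be a sufficiently large fixed power of $K$. By a union bound, some choice of thresholds has no such deviation for any array.

Now pass from arbitrary $X,\tilde X,V$ to their nearest net points. Inequality (7) follows from $e^{1.05}<3$, $F_S\ge1$ and Lemma 2(i). Inequality (8) follows from $e^{-0.1}>0.9$. □

### A.4 Proof of Lemma 4

Let $n_1=n_0-\lceil4\ln K/(\alpha\mu_1)\rceil$, and take $n_0$ large enough that $n_1\ge K$. Consider the replications drawn at iterations $m\in(n_1-K,n_0+T]$. There are at most $CK$ of them, because $\alpha K\ge c\ln K$. Their labels are therefore distinct with probability at least $1-CK^2/M=1-o(1)$.

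For $n_1\le n\le n_0+T$, define an ideal state $X_n^\circ$. Each of these replications, with iteration $m$ and weight $w$, contributes $wz(\alpha(n-m))$ to the block of its label. When the labels are distinct, $\|X_n^\circ\|\le C\sqrt K$. So $X_n^\circ$ lies in the feasible ball for $X$, whose radius is $BK^{3/4}/R$.

With sums taken over the replications in the window at iteration $n$,

$$\begin{aligned}
X_{n+1}^\circ&=X_n^\circ-\alpha DX_n^\circ+\alpha D\sum w\mathbf 1_\ell,\\
X_{n+1}&=\mathrm{Proj}\Big(X_n-\alpha\bar w_nDX_n+\alpha D\sum w\mathbf 1_\ell+\alpha\bar w_n\beta\nabla_X\Psi(X_n,y_n/r)\Big).
\end{aligned}$$

When the labels are distinct, it follows that

$$\|X_{n+1}-X_{n+1}^\circ\|\le(1-\alpha\mu_1/2)\|X_n-X_n^\circ\|+C\alpha\big(\sqrt K\,|\bar w_n-1|+\beta\big).$$

The error at $n_1$ is at most $2K$. Iterating gives

$$\max_{n_0\le n\le n_0+T}\|X_n-X_n^\circ\|\le\frac2K+C\alpha\sum_{k=n_1}^{n_0+T}(1-\alpha\mu_1/2)^{(n_0-1-k)_+}\big(\sqrt K\,|\bar w_k-1|+\beta\big).$$

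The batch averages of $w-1$ are martingale differences bounded by $\eta$. Hence $\mathbb E|\bar w_k-1|\le\eta/\sqrt K$, and the right side has expectation at most $C\eta+o(1)$.

By Markov's inequality and Lemma 2(i), the following event has probability at least $1-C\eta-o(1)$: the labels are distinct, and $p(X_n)$ is within $0.01$ of $p(X_n^\circ)$ in total variation for all $n\in[n_0,n_0+T]$. We work on this event.

Apply Lemma 2(ii) to $X_{n_0}^\circ$, giving age $-2$ to the unused labels. At most $2KB$ labels have ages in $[1,\tau+3]$, and every label in $I$ has age in $[3,\tau]$. Thus $p(X_{n_0})$ gives mass at least $0.99-1/K$ to the sets $S\supseteq I$ with $|S|\le2KB$. It is also within $0.12$ of $p(X_n)$ in total variation for every $n\in[n_0,n_0+T)$.

For each such $n$, the sum in (8) with $(X,\tilde X)=(X_{n_0},X_n)$ is therefore at least $0.8$. Hence at least $J/2$ guesses with $S\supseteq I$ are active at both $X_{n_0}$ and $X_n$. This gives at least $TJ/2$ pairs $(s,n)$ in total.

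By (7), at most $C_1J$ guesses are active at $X_{n_0}$. Those that occur in fewer than $T/(4C_1)$ pairs account for at most $TJ/4$ pairs. Each remaining guess occurs in at most $T$ pairs, so at least $J/4$ guesses remain. They form the set $\mathcal G$. □

## REFERENCES

Bousquet, O., and A. Elisseeff. 2002. "Stability and Generalization". *Journal of Machine Learning Research* 2:499–526.

Eckman, D. J., and M. B. Feng. 2018. "Green Simulation Optimization Using Likelihood Ratio Estimators". In *Proceedings of the 2018 Winter Simulation Conference*, 2049–2060.

Feldman, V. 2016. "Generalization of ERM in Stochastic Convex Optimization: The Dimension Strikes Back". In *Advances in Neural Information Processing Systems 29*.

Feng, M., and J. Staum. 2017. "Green Simulation: Reusing the Output of Repeated Experiments". *ACM Transactions on Modeling and Computer Simulation* 27(4):1–28.

Hardt, M., B. Recht, and Y. Singer. 2016. "Train Faster, Generalize Better: Stability of Stochastic Gradient Descent". In *Proceedings of the 33rd International Conference on Machine Learning*.

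Kleinberg, J., and É. Tardos. 2002. "Approximation Algorithms for Classification Problems with Pairwise Relationships: Metric Labeling and Markov Random Fields". *Journal of the ACM* 49(5):616–639.

Lei, Y., and Y. Ying. 2020. "Fine-Grained Analysis of Stability and Generalization for Stochastic Gradient Descent". *arXiv:2006.08157*.

Lin, Y., Y. Wang, and E. Zhou. 2025. "Reusing Historical Trajectories in Natural Policy Gradient via Importance Sampling: Convergence and Convergence Rate". *Operations Research* 73(6):3010–3026.

Liu, T., and E. Zhou. 2020. "Simulation Optimization by Reusing Past Replications: Don't Be Afraid of Dependence". In *Proceedings of the 2020 Winter Simulation Conference*.

Montenegro, A., F. Mansutti, M. Mussi, M. Papini, and A. M. Metelli. 2025. "Reusing Trajectories in Policy Gradients Enables Fast Convergence". *arXiv:2506.06178*.

Nisan, N., and A. Wigderson. 1994. "Hardness vs Randomness". *Journal of Computer and System Sciences* 49(2):149–167.

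Rubinstein, R. Y., and A. Shapiro. 1990. "Optimization of Static Simulation Models by the Score Function Method". *Mathematics and Computers in Simulation* 32:373–392.

Schliserman, M., U. Sherman, and T. Koren. 2024. "The Dimension Strikes Back with Gradients: Generalization of Gradient Methods in Stochastic Convex Optimization". *arXiv:2401.12058*.

Vansover-Hager, S., T. Koren, and R. Livni. 2025. "Rapid Overfitting of Multi-Pass Stochastic Gradient Descent in Stochastic Convex Optimization". *arXiv:2505.08306*.

Zheng, H., W. Xie, M. B. Feng, and K. Choy. 2026. "Variance Reduction Based Experience Replay for Policy Optimization". *arXiv:2602.05379*.
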